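# When Can More Samples Cure Reward Hacking? A Threshold for Inference-Time Alignment under Pairwise Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Best-of-$N$ (BoN) sampling returns the response that a learned reward model scores highest, and so it can select the model's mistakes. Recent work measures a reward model by its pairwise error $\varepsilon$ and gives a top-quantile variant of BoN whose regret bound does not deteriorate with $N$. The mistakes are still there, however. Any rule that uses only the scores can miss the true top-$\alpha$ quantile with probability of order $\varepsilon/\alpha^2$, whatever the value of $N$. We ask whether additional samples, with no additional feedback, can remove this floor when the true reward belongs to a known class. We show that they can, for small $\varepsilon$, exactly when a combinatorial dimension of the class is finite, and we give an algorithm that attains the optimal error exponent up to constant factors. For rewards that are linear in $d\ge3$ features of $B\ge\log_2 d$ bits, there is a threshold at $\alpha\asymp dB\sqrt\varepsilon$. Below it, the features improve on the floor by at most a constant factor. Above it, a polynomial-time algorithm fails with probability exponentially small in $N$. The pairwise nature of the error is essential: a pointwise error as small as $2^{-d}$ still leaves a floor.

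## 1 Introduction

Sampling many responses and keeping one is among the simplest ways to spend inference-time compute on a language model. The usual selector is Best-of-$N$ (BoN), which draws $N$ responses from a reference model $\pi_{\rm ref}$ and returns the one favored by a learned reward $\hat r$ [18]. Since $\hat r$ only approximates the true reward $r^\star$, a larger sample also offers more opportunities to find a response that $\hat r$ overrates. This is known as *reward hacking* [4, 8, 11].

Sriraman and Block [17] analyze this problem through the *pairwise error* $\varepsilon$ of $\hat r$, which measures how often $\hat r$ and $r^\star$ order two reference samples differently. They show that tuned BoN has nearly optimal win-rate regret. They also propose an $\mathcal E_M$-regularized policy, which returns a uniformly random sample from the top $1/M$ fraction, and prove a regret bound for it that does not grow with $N$. Among their closing questions is whether learned representations can do more.

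The $\mathcal E_M$-regularized policy keeps reward hacking from getting worse, but it does not make it go away. If a few poor responses sit in the top quantile of $\hat r$, the policy returns them at a fixed rate for every large $N$. The failure probability of interest here is that of missing the true top-$\alpha$ quantile, and we ask whether compute alone can drive it to zero.

At first sight it cannot, because the learner never observes $r^\star$ and every new sample is scored by the same flawed model. Our starting point is that pairwise error is measured under a *product* distribution. A model with error $\varepsilon$ therefore usually sorts an entire sample of size $c/\sqrt\varepsilon$ correctly. If $r^\star$ is known to lie in a class $\mathcal R$, a correctly sorted sample can *prove* that some further response is good. A bad response can only have false proofs, and false proofs are rare. A response for which most independent samples supply a proof must then be good.

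Our first main result determines the classes for which such proofs exist.

**Theorem 1** (Informal statement of Theorems 3 and 4). *The failure probability can be driven to zero for all sufficiently small $\varepsilon$ if and only if the demotion dimension $k$ of $\mathcal R$ (Definition 2) is finite. In that case, adding a veto to the $\mathcal E_M$-regularized policy makes the failure probability exponentially small in $N$ whenever $\alpha>64k\sqrt\varepsilon$.*

The algorithm uses no labels and no information about how $\hat r$ was trained. It does not need to know $\varepsilon$, and $\hat r$ need not belong to $\mathcal R$. The dimension is a variant of the inference dimension of Kane, Lovett, Moran and Zhang [10], whose techniques we build on.

Our second main result treats linear reward heads.

**Theorem 2** (Informal statement of Theorem 5). *Let $r^\star$ be linear in $d\ge 3$ known features of $B\ge\log_2 d$ bits. If $\sqrt\varepsilon\le\alpha\ll dB\sqrt\varepsilon$, the minimax failure probability remains of order $\varepsilon/\alpha^2$ as $N\to\infty$. If $\alpha\gg dB\sqrt\varepsilon$, it is*
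$$\exp\Big(-\Theta\Big(N\alpha\cdot\min\Big\{1,\frac1{dB}\log\frac{\alpha}{dB\sqrt\varepsilon}\Big\}\Big)\Big).$$

The relevant size of a representation is thus its total number of bits. Three features of unlimited precision are, in the worst case, no more useful than none.

Section 2 sets up the problem. Section 3 presents the algorithm and the general characterization, and Section 4 treats linear rewards. Section 5 outlines the proofs, which are given in full in the appendices. Section 6 extends the upper bound to real features and approximately linear rewards, and Section 7 discusses related work.

## 2 Preliminaries and Problem Setup

We first fix the model of interaction, then the objective, and finally the measure of complexity. Throughout, $\alpha\in(0,1/4]$ and $\varepsilon\in(0,1]$. Logarithms are natural unless a base is shown, and $\lesssim$ and $\asymp$ hide absolute constants.

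### 2.1 Inference-time alignment with a known reward class

As in [8, 17], we fix a prompt and omit it from the notation. Responses lie in a countable set $\mathcal Y$. For $r:\mathcal Y\to\mathbb R$, let
$$\phi_r(y,y')=\mathbf 1\{r(y)>r(y')\}+\tfrac12\mathbf 1\{r(y)=r(y')\}.$$
The pairwise error, and the win-rate of a policy $\pi$ against an opponent $q$, are
$$\varepsilon_{\rm pw}(\hat r)=\mathbb E_{y,y'\sim\pi_{\rm ref}}\big|\phi_{\hat r}(y,y')-\phi_{r^\star}(y,y')\big|,\qquad R_q(\pi)=\mathbb E_{y\sim\pi,\,y'\sim q}\,\phi_{r^\star}(y,y').$$
Two rewards $r,s$ are *discordant* on a pair if $\phi_r\ne\phi_s$ there. They *agree* on a set if they are discordant on none of its pairs.

**Definition 1.** Let $\mathcal R$ be a nonempty class of rewards. An *instance* is a triple $(\pi_{\rm ref},\hat r,r^\star)$ with $r^\star\in\mathcal R$ and $\varepsilon_{\rm pw}(\hat r)\le\varepsilon$. A *learner* is given $\mathcal R$, $\hat r$, $\alpha$, $\varepsilon$ and $N$ independent samples from $\pi_{\rm ref}$. It returns one of the samples, $\hat y$, possibly at random.

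This is the sample-and-evaluate framework with $\mathcal R$ as side information. Outside Section 6, only the orderings induced by rewards matter. For example, a result about linear rewards also covers their strictly increasing transformations.

### 2.2 In what sense can reward hacking be eliminated?

The *loss rate* of a response is
$$\ell(y)=\mathbb P_{y'\sim\pi_{\rm ref}}\big(r^\star(y')>r^\star(y)\big).$$
We call $y$ *good* if $\ell(y)\le\alpha$ and *bad* otherwise. Our object of study is the minimax failure probability
$$\delta_N(\mathcal R;\alpha,\varepsilon)=\inf_{\text{learners}}\ \sup_{\text{instances}}\ \mathbb P(\hat y\text{ is bad}).$$
Every good response beats every bad one. A learner that fails with probability $\delta$ therefore has win-rate at least $(1-\delta)\,q(\text{bad})$ against any opponent $q$, whether or not $\pi_{\rm ref}$ covers $q$.

The next result explains this choice of objective. Knowing $\mathcal R$ does not remove the term $M\varepsilon$ from the worst-case regret of [17], while ignoring $\mathcal R$ leaves a floor on the failure probability.

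**Proposition 1.** *Let $\mathcal Y=\{0,1,2\}$ and $\mathcal R=\{y\mapsto\theta y:\theta\in\mathbb R\}$. The following hold for every $N$.*

*(a) If $2\le M\le2/\varepsilon$, then for every learner there are an instance and a comparator $\pi^\star\le M\pi_{\rm ref}$ such that the output law $\hat\pi$ satisfies $R_{\pi_{\rm ref}}(\pi^\star)-R_{\pi_{\rm ref}}(\hat\pi)\ge M\varepsilon/8$.*

*(b) If $\varepsilon\le\alpha^2$, there is an instance on which every learner that chooses a sample from the scores alone fails with probability at least $\varepsilon/(5\alpha^2)$.*

Part (b) covers BoN and its soft, $\chi^2$-regularized and $\mathcal E_M$-regularized variants.

### 2.3 In what sense is a reward class simple?

A hacked response is hard to detect when it can be sent to the bottom of a ranking without disturbing the other responses. We measure how many responses can have this property at once.

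**Definition 2.** A finite set $S\subseteq\mathcal Y$ is *demotable* if there is a score $s:S\to\mathbb R$ with the following property. For each $y\in S$, some $r\in\mathcal R$ agrees with $s$ on $S\setminus\{y\}$ and has $r(y)<r(z)$ for all $z\in S\setminus\{y\}$. The *demotion dimension* $\operatorname{dem}(\mathcal R)$ is the supremum of the sizes of demotable sets.

Subsets of demotable sets are demotable. We can now state our question precisely.

> *For which $\mathcal R$, $\alpha$ and $\varepsilon$ does $\delta_N(\mathcal R;\alpha,\varepsilon)$ tend to zero as $N$ grows, and how quickly?*

## 3 Eliminating Reward Hacking with a Veto

In this section we give an algorithm for any class of finite dimension and show that the dimension cannot be avoided. We say that a list $Z=(z_1,\dots,z_b)$ of responses *vouches for* $y$ if
$$r(y)\ge\min_{j}r(z_j)\quad\text{for every }r\in\mathcal R\text{ that agrees with }\hat r\text{ on }Z.\tag{1}$$
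The condition holds vacuously if there is no such $r$. The learner can check it without access to $r^\star$.

**Vetoed top-quantile selection.** Fix an integer $k\ge\operatorname{dem}(\mathcal R)$ and suppose that $N\alpha\ge4$. Put $m=\lfloor N\alpha/4\rfloor$ and $T=\lfloor N\alpha/(20k)\rfloor$, so that $4kT+1\le m$.

1. Keep the $m$ samples with the highest scores under $\hat r$, breaking ties at random.
2. Shuffle them. Call the first the *candidate*, and divide the next $4kT$ into $T$ *panels* of size $4k$.
3. If at least $T/2$ panels vouch for the candidate, return it. Otherwise go back to step 2.

Returning the first candidate without step 3 is the $\mathcal E_M$-regularized policy $\hat\pi_M$ of [17], with $M=N/m$.

**Theorem 3.** *The algorithm uses at most two shuffles in expectation, and its output law $\hat\pi$ satisfies $\hat\pi\le2\hat\pi_M$ pointwise. On every instance,*
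$$\mathbb P(\hat y\text{ is bad})\le\frac{20\,\varepsilon}{\alpha^2}\cdot\min\Big\{1,\frac{64k\sqrt\varepsilon}{\alpha}\Big\}^{\lfloor N\alpha/(20k)\rfloor}+2e^{-N\alpha/24}.\tag{2}$$

The first factor in (2) is, up to a constant, the floor of Proposition 1(b). Once $\alpha>64k\sqrt\varepsilon$, each further $20k/\alpha$ samples shrink it by a fixed ratio. The veto also does little harm if the assumption $r^\star\in\mathcal R$ is wrong, since the pointwise bound gives $1-R_q(\hat\pi)\le2(1-R_q(\hat\pi_M))$ for every true reward and every opponent.

The test in step 3 is in fact sound for all responses at once.

**Proposition 2.** *The following hold on every instance.*

*(a) Let $\mathcal C\subseteq\mathcal Y$ be the set of responses for which at least $T/2$ panels of the first shuffle vouch. With probability at least $1-(64k\sqrt\varepsilon/\alpha)^T-2e^{-N\alpha/24}$, every element of $\mathcal C$ is good.*

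*(b) If $\alpha\ge64k\sqrt\varepsilon$, there is a set $\mathcal C_\infty$, defined without reference to $r^\star$, that contains only good responses and has mass at least $1/2$ under the population top-$(\alpha/4)$ policy.*

Part (a) includes responses outside the support of $\pi_{\rm ref}$. One may therefore optimize $\hat r$, or anything else, over $\mathcal C$ with an arbitrarily powerful search and still obtain a good response.

We turn to the converse. Call $\bot$ a *null response* if every $r\in\mathcal R$ ranks it strictly below all other responses, as one would rank a garbled output. In the lower bounds it holds the reference mass outside the top quantile.

**Theorem 4.** *Let $k=\operatorname{dem}(\mathcal R)$.*

*(a) If $k=\infty$, then $\delta_N\ge\varepsilon/3$ for every $N$. If moreover $\mathcal R$ has a null response and $\varepsilon\le\alpha^2$, then $\delta_N\ge\varepsilon/(19\alpha^2)$.*

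*(b) Suppose that $2\le k<\infty$, that $\mathcal R$ has a null response, and that $\varepsilon\le\alpha^2/(64k)^4$. There is an absolute constant $C$ such that for $N\alpha\ge Ck\log k$,*
$$\log\frac1{\delta_N}\asymp N\alpha\cdot\min\Big\{1,\frac1k\log\frac{\alpha^2}{\varepsilon}\Big\}.$$

## 4 Optimal Performance with Linear Rewards

Theorem 4(b) concerns very small errors. For linear rewards we can also locate, up to constants, the error at which the floor disappears. For integers $d,B\ge1$, let $\mathcal L_{d,B}$ be the class of all rewards $y\mapsto\langle\theta,y\rangle$, with $\theta\in\mathbb R^d$, on the integer grid $\mathcal Y=\{-2^B,\dots,2^B\}^d$.

**Proposition 3.** *For any $\mathcal Y$ and any feature map $\psi:\mathcal Y\to\{-2^B,\dots,2^B\}^d$, the class of rewards $\langle\theta,\psi(\cdot)\rangle$ has demotion dimension at most $2d(B+\log_2d+5)$. If $d\le2$, the dimension is at most $5$, even for real-valued features.*

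For these classes, a list $Z$ fails to vouch for $y$ exactly when the following system in $\theta$ is feasible:

- $\langle\theta,\psi(z)-\psi(z')\rangle\ge1$ for all $z,z'\in Z$ with $\hat r(z)>\hat r(z')$;
- $\langle\theta,\psi(z)-\psi(z')\rangle=0$ for all $z,z'\in Z$ with $\hat r(z)=\hat r(z')$;
- $\langle\theta,\psi(z)-\psi(y)\rangle\ge1$ for all $z\in Z$.

This is a linear program, so the algorithm runs in expected time polynomial in $N$, $d$ and $B$. The next theorem shows that both its threshold and its exponent are optimal up to constants.

**Theorem 5.** *There are absolute constants $c,C>0$ such that the following holds. Let $d\ge3$, $B\ge\log_2d$ and $dB\ge C$, and write $\delta_N=\delta_N(\mathcal L_{d,B};\alpha,\varepsilon)$.*

*(a) If $\sqrt\varepsilon\le\alpha\le c\,dB\sqrt\varepsilon$, then for every $N$,*
$$\frac{c\,\varepsilon}{\alpha^2}\le\delta_N\le\frac{20\,\varepsilon}{\alpha^2}+2e^{-N\alpha/24}.$$

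*(b) If $\alpha\ge C\,dB\sqrt\varepsilon$ and $N\alpha\ge C\,dB\log(dB)$, then*
$$\log\frac1{\delta_N}\asymp N\alpha\cdot\min\Big\{1,\frac1{dB}\log\frac{\alpha}{dB\sqrt\varepsilon}\Big\}.$$

*The lower bounds on $\delta_N$ hold even if $\hat r$ is linear, and that of (a) holds even if the learner knows $\pi_{\rm ref}$.*

Taking $d=3$ and $B\to\infty$ shows that linear rewards on $\mathbb Z^3$ have the full floor at every error level $\varepsilon\le\alpha^2$. The positive result therefore cannot be explained by VC dimension or by counting parameters.

It also depends on how accuracy is measured. Suppose that, instead of $\hat r$, the learner receives a verifier $v:\mathcal Y\to\{0,1\}$ with small *pointwise* error $\mathbb P_{y\sim\pi_{\rm ref}}(v(y)\ne\mathbf 1\{y\text{ is good}\})$.

**Proposition 4.** *Let $d\ge3$. For every $N$ and every learner, there are $\pi_{\rm ref}$, $r^\star\in\mathcal L_{d,1}$ and a verifier of pointwise error at most $2^{-d}$ on which the learner fails with probability at least $2^{1-d}$.*

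For the same class, a pairwise error of a small constant times $(\alpha/(d\log d))^2$ already lets the failure probability vanish. The accuracy needed under the two metrics differs exponentially in $d$.

## 5 Proof Techniques

We now sketch the arguments for the upper bound and for the threshold.

### 5.1 Proof Sketch of Theorem 3

**The veto rarely fires.** Among any $4k+1$ responses, those for which the others do not vouch form a demotable set, so there are at most $k$ of them. By symmetry, a panel vouches for a random candidate with probability at least $3/4$. This step makes no use of the accuracy of $\hat r$.

**A bad candidate rarely survives.** Call a panel *clean* if its members are good and $\hat r$ orders them correctly. For a clean panel, $r^\star$ is one of the rewards in (1), so the panel vouches only for good responses. Restricting to the top quantile inflates the pairwise error to $O(\varepsilon/\alpha^2)$. A union bound over pairs shows that a panel is clean except with probability $O(k^2\varepsilon/\alpha^2)$.

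**Conclusion.** Given the empirical cutoff, the panels are independent. A bad candidate is returned only if at least half of them are unclean.

### 5.2 Proof Sketch of Theorem 5

The obvious lower bound spreads mass of order $\alpha$ over a demotable set of size $k$. Demoting one element then costs pairwise error of order $\alpha^2/k$, which gives a floor only for $\alpha\lesssim\sqrt{k\varepsilon}$. To reach $k\sqrt\varepsilon$ we need about $k^2$ responses that can each be demoted cheaply. By Proposition 3, such demotions must disturb the order of the other responses.

We place $K^2$ responses on the curve $\omega(t)(1,t,t^2)$, where $\omega$ halves every $K$ steps. This takes only $O(K)$ bits. The linear reward $\omega(t)(2(t-i)^2-1)$ ranks response $i$ last. It also scrambles the neighbors of $i$, but it misorders only $O(K^2)$ pairs among them, which is the same order as the cost of the demotion itself.

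Above the threshold, we reduce the mass of the $O(K)$ responses near $i$ until the error is at most $\varepsilon$. Only about $N\alpha/K$ samples fall in this window, and a change of measure gives the exponent.

## 6 Performance Under Real-Valued Features and Misspecification

In this section we relax both finite precision and exact linearity. Theorem 5 shows that some concession is needed for real features, and we allow a tolerance $\gamma$ in the value of the reward. The algorithm is unchanged, except that the inequality in (1) becomes $r(y)\ge\min_jr(z_j)-\gamma$.

**Theorem 6.** *Let $\psi$ map $\mathcal Y$ into the Euclidean unit ball of $\mathbb R^d$, let $\gamma\in(0,1]$, and put $k=\lceil4d\log_2(4/\gamma)\rceil$. Let $\mathcal R$ consist of the rewards $r$ such that*
$$\sup_y|r(y)-\langle\theta,\psi(y)\rangle|\le\frac{\gamma}{8\sqrt k}\quad\text{for some }\|\theta\|_2\le1.$$
*On every instance, the modified algorithm returns $\hat y$ with $r^\star(\hat y)\ge r^\star(z)-\gamma$ for some good $z$, except with probability at most the right side of (2).*

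The bit length $B$ is replaced by $\log(1/\gamma)$. As before, nothing is assumed about the distribution of the features or the numerical values of $\hat r$.

## 7 Discussion and Related Work

We have shown that unlabeled samples can turn average-case pairwise accuracy into a worst-case certificate, and we have determined when they can do so. Several limitations remain. First, the condition $\varepsilon\lesssim(\alpha/(dB))^2$ is demanding for large embeddings. By Theorem 5, weakening it requires further assumptions, for example on the feature distribution. Second, our guarantees are per prompt. If only the average error over prompts is controlled, failures may persist on the prompts whose own error is at least $(\alpha/(64k))^2$. Third, for a general class with a null response, our bounds locate the threshold only between orders $\sqrt{k\varepsilon}$ and $k\sqrt\varepsilon$.

**Reward hacking at inference time.** Huang et al. [8] analyze BoN under squared reward error. The pairwise metric and the top-quantile policy on which we build are those of Sriraman and Block [17]. Other work studies how to tune or soften BoN [11], and how imperfect verifiers limit resampling [19]. Rules that select by score alone are subject to Proposition 1(b).

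**Structured rewards.** Jinnai et al. [9] regularize BoN in a representation space. Zhu, Jordan and Jiao [21] obtain pessimistic guarantees for linear rewards from labeled comparisons. Yu, Wu and Block [20] apply pessimism to BoN and analyze a linear model in which $\hat r$ coincides with $r^\star$ on a subspace. Hanneke, Wang and Xu [5] characterize the binary reward classes for which alignment can be learned from labeled data. Our learner has no labels, and its reward model is arbitrary apart from its pairwise error.

**Comparisons and reliable learning.** The closest technical work is that of Kane et al. [10], who introduced inference dimension for active classification, extending the star number [6]. Three of their ideas appear here: the symmetrization in Lemma 2, the subset-sum argument in Proposition 3, and the use of exponentially weighted quadratics for a lower bound in three dimensions. Their learner queries correct labels and comparisons. Later work uses inference dimension with noisy queries [7] and with adversarially injected, correctly labeled points [2]. The new elements here are certification from a fixed, adversarially wrong ranking, and the slowly decaying construction that yields a matching threshold and exponent.

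Predicting only where all plausible hypotheses agree is the principle of reliable learning [3, 13, 14], which Balcan et al. [1] extend to corrupted data. Proposition 2(b) bounds such an agreement region from below, and Proposition 4 adapts the familiar obstruction for halfspaces. Voting over disjoint blocks is a standard device for robustness [12]. The determinant argument for Theorem 6 is the one used to bound the eluder dimension of linear classes [16].

## References

[1] M.-F. Balcan, A. Blum, S. Hanneke, D. Sharma. Robustly-reliable learners under poisoning attacks. COLT, 2022.

[2] E. Edelman, S. Goel. Reliable abstention under adversarial injections: tight lower bounds and new upper bounds. arXiv:2602.20111, 2026.

[3] R. El-Yaniv, Y. Wiener. On the foundations of noise-free selective classification. JMLR, 2010.

[4] L. Gao, J. Schulman, J. Hilton. Scaling laws for reward model overoptimization. ICML, 2023.

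[5] S. Hanneke, H. Wang, M. Xu. Towards a theory of inference-time alignment with unknown rewards. arXiv:2608.15402, 2026.

[6] S. Hanneke, L. Yang. Minimax analysis of active learning. JMLR, 2015.

[7] M. Hopkins, D. Kane, S. Lovett, G. Mahajan. Noise-tolerant, reliable active classification with comparison queries. COLT, 2020.

[8] A. Huang, A. Block, Q. Liu, N. Jiang, A. Krishnamurthy, D. Foster. Is Best-of-N the best of them? Coverage, scaling, and optimality in inference-time alignment. ICML, 2025.

[9] Y. Jinnai, T. Morimura, K. Ariu, K. Abe. Regularized Best-of-N sampling with minimum Bayes risk objective for language model alignment. NAACL, 2025.

[10] D. Kane, S. Lovett, S. Moran, J. Zhang. Active classification with comparison queries. FOCS, 2017. arXiv:1704.03564.

[11] H. Khalaf, C. Verdun, A. Oesterling, H. Lakkaraju, F. Calmon. Inference-time reward hacking in large language models. arXiv:2506.19248, 2025.

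[12] A. Levine, S. Feizi. Deep partition aggregation: provable defenses against general poisoning attacks. ICLR, 2021.

[13] M. Hopkins, D. Kane, S. Lovett. The power of comparisons for actively learning linear classifiers. NeurIPS, 2020.

[14] R. Rivest, R. Sloan. Learning complicated concepts reliably and usefully. AAAI, 1988.

[15] L. Rüschendorf. On the distributional transform, Sklar's theorem, and the empirical copula process. J. Statist. Plann. Inference, 2009.

[16] D. Russo, B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. NeurIPS, 2013.

[17] V. Sriraman, A. Block. Revisiting the (sub)optimality of Best-of-N for inference-time alignment. arXiv:2603.05739, 2026.

[18] N. Stiennon et al. Learning to summarize with human feedback. NeurIPS, 2020.

[19] B. Stroebl, S. Kapoor, A. Narayanan. Inference scaling flaws: the limits of LLM resampling with imperfect verifiers. arXiv:2411.17501, 2024.

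[20] Z. Yu, Z. S. Wu, A. Block. From curiosity to caution: mitigating reward hacking for Best-of-N with pessimism. arXiv:2604.04648, 2026.

[21] B. Zhu, M. Jordan, J. Jiao. Principled reinforcement learning with human feedback from pairwise or K-wise comparisons. ICML, 2023.

## Appendix A. Comparison of Objectives and Error Metrics

This appendix proves the two propositions that motivate our objective and our error metric.

### A.1 Proof of Proposition 1

(a) Let $\pi_{\rm ref}(1)=\varepsilon/2$, $\pi_{\rm ref}(0)=1-\varepsilon/2$, $\hat r(y)=y$ and $r^\star(y)=\pm y$. Both signs give $\varepsilon_{\rm pw}\le\varepsilon$, and the learner has the same output law $\hat\pi$ under both. For a policy $\pi$ on $\{0,1\}$,
$$R_{\pi_{\rm ref}}(\pi)=\tfrac12\pm\tfrac12\big(\pi(1)-\varepsilon/2\big).$$
Take $\pi^\star(1)=M\varepsilon/2$ for the positive sign and $\pi^\star(1)=0$ for the negative sign, with the remaining mass on $0$. Both comparators satisfy $\pi^\star\le M\pi_{\rm ref}$. The two regrets sum to $M\varepsilon/4$, so one is at least $M\varepsilon/8$.

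(b) Let $\pi_{\rm ref}(2)=2\alpha$ and $\pi_{\rm ref}(1)=\varepsilon/(2\alpha)$, with the remaining mass on $0$. Let $r^\star(y)=y$ and $\hat r(y)=\mathbf 1\{y\ge1\}$. The only discordant pair is $\{1,2\}$, which $\hat r$ ties, so $\varepsilon_{\rm pw}=\pi_{\rm ref}(1)\pi_{\rm ref}(2)=\varepsilon$. The responses $0$ and $1$ are bad. Given all the scores, each sample is bad with probability at least
$$\frac{\pi_{\rm ref}(1)}{\pi_{\rm ref}(1)+\pi_{\rm ref}(2)}=\frac{\varepsilon}{\varepsilon+4\alpha^2}\ge\frac{\varepsilon}{5\alpha^2}.\qquad\square$$

### A.2 Proof of Proposition 4

Let $y_1,\dots,y_n$ enumerate $\{\pm1\}^{d-1}\times\{0\}$, where $n=2^{d-1}\ge4$. Give each of them mass $p=\alpha/(n-3/2)\le2^{-d}$, and put the remaining mass on $\bot=-e_d$. Let $v(y)=\mathbf 1\{y\ne\bot\}$ and $r_i(y)=\langle d\,e_d-y_i,\,y\rangle$.

On the support, $r_i$ ranks $\bot$ strictly last and $y_i$ strictly below every other $y_j$. Hence $\ell(y_i)=(n-1)p>\alpha$, while $\ell(y_j)\le(n-2)p<\alpha$ for $j\ne i$. The verifier errs only at $y_i$, so its error is $p$. The output law does not depend on $i$, and it gives mass at least $1/n$ to $\{y_i,\bot\}$ for some $i$. $\square$

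## Appendix B. Proofs for the Veto

We first prove two supporting lemmas, and then Theorem 3 and Proposition 2.

To break ties, attach to each $y\sim\pi_{\rm ref}$ an independent $V\sim{\rm Unif}[0,1]$ and define its rank by
$$u=\pi_{\rm ref}\big(\hat r>\hat r(y)\big)+V\cdot\pi_{\rm ref}\big(\hat r=\hat r(y)\big).$$
The rank is uniform on $[0,1]$ (see [15] or the supporting lemmas of [17]). Moreover, $u<u'$ implies $\hat r(y)\ge\hat r(y')$. Let $\mu_\tau$ be the law of $y$ given $u<\tau$. This is the population top-$\tau$ policy, and $\mu_\tau\le\pi_{\rm ref}/\tau$.

A list is *clean* if all its members are good and $r^\star$ agrees with $\hat r$ on it. If a clean list vouches for $y$, then (1) applied to $r^\star$ gives $r^\star(y)\ge r^\star(z)$ for some good $z$. So $y$ is good.

### B.1 Supporting lemmas

**Lemma 1.** *Let $\tau\in[\alpha/8,\alpha/2]$. Then $\mu_\tau({\rm bad})\le10\varepsilon/\alpha^2$, and a list of $4k$ independent draws from $\mu_\tau$ is unclean with probability at most $(32k\sqrt\varepsilon/\alpha)^2$.*

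*Proof.* We first check that $\pi_{\rm ref}({\rm good})\ge\alpha$. This is clear if no response is bad. Otherwise, every bad $y$ satisfies
$$\alpha<\ell(y)=\pi_{\rm ref}({\rm good})+\pi_{\rm ref}\{y'\text{ bad}:r^\star(y')>r^\star(y)\}.$$
The last term can be made arbitrarily small by letting $y$ maximize $r^\star$ over a finite set of bad responses that carries almost all of their mass.

Now draw $(y,u)$ and $(y',u')$ independently. Consider the event that $y$ is bad with $u<\tau$ and $y'$ is good with $u'\ge\tau$. It has probability at least $\tau\mu_\tau({\rm bad})(\alpha-\tau)$. On this event $\hat r(y)\ge\hat r(y')$ and $r^\star(y)<r^\star(y')$, so $|\phi_{\hat r}-\phi_{r^\star}|\ge1/2$. The event with the two draws exchanged is disjoint from it and contributes equally. Therefore
$$\varepsilon\ge\tau(\alpha-\tau)\,\mu_\tau({\rm bad})\ge\tfrac7{64}\alpha^2\mu_\tau({\rm bad}),$$
which gives the first claim.

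Two draws from $\pi_{\rm ref}$ are discordant with probability at most $2\varepsilon$. Two draws from $\mu_\tau$ are thus discordant with probability at most $2\varepsilon/\tau^2\le128\varepsilon/\alpha^2$. With $b=4k$, the list is unclean with probability at most
$$\Big(128\binom b2+10b\Big)\frac{\varepsilon}{\alpha^2}\le\frac{64b^2\varepsilon}{\alpha^2}=\Big(\frac{32k\sqrt\varepsilon}{\alpha}\Big)^2.\qquad\square$$

**Lemma 2.** *If $(z_0,\dots,z_{4k})$ is exchangeable, then $(z_1,\dots,z_{4k})$ fails to vouch for $z_0$ with probability at most $1/4$.*

*Proof.* Fix the list, and let $I$ be the set of indices $i$ such that the other entries do not vouch for $z_i$. For each $i\in I$, some $r_i\in\mathcal R$ agrees with $\hat r$ on the other entries and ranks $z_i$ strictly below all of them. In particular, the responses $z_i$ with $i\in I$ are distinct. They form a demotable set with score $\hat r$, so $|I|\le k$. By exchangeability, $\mathbb P(0\in I)\le k/(4k+1)$. $\square$

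### B.2 Proof of Theorem 3

Let $\mathcal F$ denote the $N$ samples together with their ranks. Step 1 keeps the $m$ samples of smallest rank. Given $\mathcal F$, the candidate and any one panel form an exchangeable list. By Lemma 2 and Markov's inequality, each shuffle is accepted with conditional probability at least $1/2$. (If $T=0$, it is always accepted.)

The shuffles are i.i.d. given $\mathcal F$, so at most two are needed in expectation. Writing $z_0$ for the first candidate, we also obtain, for every $A\subseteq\mathcal Y$,
$$\mathbb P(\hat y\in A\mid\mathcal F)\le2\,\mathbb P(z_0\in A\text{ and the first shuffle is accepted}\mid\mathcal F).\tag{3}$$
Since $z_0\sim\hat\pi_M$, this proves $\hat\pi\le2\hat\pi_M$.

Let $\tau$ be the $(m+1)$-st smallest rank, and let $E=\{\alpha/8\le\tau\le\alpha/2\}$. Since $m\le N\alpha/4\le m+1$, Chernoff's bounds give
$$\mathbb P(E^c)\le\mathbb P\big({\rm Bin}(N,\tfrac\alpha8)\ge\tfrac{N\alpha}4\big)+\mathbb P\big({\rm Bin}(N,\tfrac\alpha2)\le\tfrac{N\alpha}4\big)\le e^{-N\alpha/24}+e^{-N\alpha/16}.\tag{4}$$

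Given $\tau$, the $m$ retained samples in uniformly random order are i.i.d. with law $\mu_\tau$. The first candidate and the panels of the first shuffle are therefore conditionally independent. Let $U$ be the event that at least $T/2$ of these panels are unclean. By Lemma 1 and a union bound over subsets of panels, on $E$ we have
$$\mathbb P(U\mid\tau)\le\min\Big\{1,\ 2^T\Big(\frac{32k\sqrt\varepsilon}{\alpha}\Big)^{T}\Big\}.\tag{5}$$

If $z_0$ is bad and is accepted, every panel that vouches for it is unclean, so $U$ occurs. As $E$ is determined by $\mathcal F$, (3) gives
$$\mathbb P(\hat y\text{ is bad})\le\mathbb P(E^c)+2\,\mathbb E\big[\mathbf 1_E\,\mu_\tau({\rm bad})\,\mathbb P(U\mid\tau)\big].$$
Substituting Lemma 1, (4) and (5) proves (2). $\square$

### B.3 Proof of Proposition 2

(a) Outside $U$, every $y\in\mathcal C$ is vouched for by a clean panel and is therefore good. The probability of $U$ is bounded by (4) and (5).

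(b) Let $f(y)$ be the probability that $4k$ independent draws from $\mu_{\alpha/4}$ fail to vouch for $y$, and set $\mathcal C_\infty=\{f\le1/2\}$. Lemma 2 gives $\mathbb E_{\mu_{\alpha/4}}f\le1/4$, so $\mu_{\alpha/4}(\mathcal C_\infty)\ge1/2$. By Lemma 1, the draws are unclean with probability at most $1/4$. Each $y\in\mathcal C_\infty$ is thus vouched for by some clean list, and is good. $\square$

## Appendix C. Proofs of the Dimension Bounds

Both bounds in this appendix come from the consecutive differences of a sorted demotable set.

### C.1 Proof of Proposition 3

Let $y_1,\dots,y_{n+1}$ be a demotable set with $n\ge1$, listed so that $s$ is nonincreasing. Let $\theta_i$ define the reward that demotes $y_i$, and put $h_j=\psi(y_j)-\psi(y_{j+1})$. For $i\le n$, we have $\langle\theta_i,h_j\rangle\ge0$ for all $j>i$. We also have $\sum_{j\ge i}\langle\theta_i,h_j\rangle<0$, because $y_i$ is ranked below $y_{n+1}$. Hence
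$$|\langle\theta_i,h_i\rangle|>\sum_{j>i}|\langle\theta_i,h_j\rangle|.\tag{6}$$

It follows that the $2^n$ subset sums of $h_1,\dots,h_n$ are distinct. Otherwise there is a nontrivial relation $\sum_jc_jh_j=0$ with $c_j\in\{-1,0,1\}$. Applying $\theta_i$ to it, where $i$ is the first index with $c_i\ne0$, contradicts (6).

Each coordinate of a subset sum is an integer of absolute value at most $n2^{B+1}$. So $2^n\le(n2^{B+3})^d$, that is, $n\le d(B+3+\log_2n)$. Since $\log_2n\le\log_2(2d)+n/(2d)$, we obtain $n\le2d(B+4+\log_2d)$. This proves the first claim.

For $d\le2$, note that $\langle\theta_i,h_i\rangle<0$ and $\langle\theta_i,h_j\rangle\ge0$ for every $j\ne i$. For $j=i-1$ the latter holds because $y_i$ is ranked last. Thus no $h_i$ is a nonnegative combination of the others. Among five nonzero vectors in the plane, some three that are consecutive in angular order span an angle of at most $4\pi/5$, and the middle one is a nonnegative combination of the other two. So $n\le4$. $\square$

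### C.2 Proof of Theorem 6

Call a set *$\gamma$-demotable* if Definition 2 holds with $r(y)<r(z)-\gamma$. Suppose that no such set has more than $k$ elements. Then Lemma 2 holds for the modified test, with the same proof. A clean panel vouches for $y$ only if $r^\star(y)\ge r^\star(z)-\gamma$ for some good $z$, and any $y$ without this property is bad. The proof of Theorem 3 therefore applies unchanged.

It remains to rule out a $\gamma$-demotable set $y_1,\dots,y_{k+1}$. Sort it and define $h_1,\dots,h_k$ as above. Let $r_i$ demote $y_i$, let $\theta_i$ be its linear approximation, and put $\zeta=\gamma/(8\sqrt k)$.

Fix $i\le k$ and let $\Delta=r_i(y_{i+1})-r_i(y_{k+1})$. The gaps $r_i(y_j)-r_i(y_{j+1})$ with $j>i$ are nonnegative and sum to $\Delta$, while $r_i(y_{i+1})-r_i(y_i)>\Delta+\gamma$. Hence
$$\Big(\sum_{j>i}\langle\theta_i,h_j\rangle^2\Big)^{1/2}\le\Delta+2\zeta\sqrt k,\qquad|\langle\theta_i,h_i\rangle|>\Delta+\gamma-2\zeta.$$
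Let $G_i=(\gamma^2/4)I+\sum_{j>i}h_jh_j^\top$. Since $2\zeta(1+\sqrt k)\le\gamma/2$ and $\|\theta_i\|_2\le1$, these bounds give $|\langle\theta_i,h_i\rangle|>(\theta_i^\top G_i\theta_i)^{1/2}$. By Cauchy–Schwarz, $h_i^\top G_i^{-1}h_i>1$, and so $\det G_{i-1}>2\det G_i$.

Multiplying over $i$, and using $\|h_j\|_2\le2$ with the AM–GM inequality, we find
$$2^k<\frac{\det G_0}{\det G_k}\le\Big(1+\frac{16k}{d\gamma^2}\Big)^d.$$
With $x=k/d$ this reads $2^x<1+16x/\gamma^2$. But $x\ge4\log_2(4/\gamma)\ge8$, so $2^{x/2}\ge16/\gamma^2$ and $2^{x/2}\ge x+1$. The product of these two inequalities gives a contradiction. $\square$

## Appendix D. Proofs of the Lower Bounds

We reduce the lower bounds to a combinatorial construction in D.1, prove Theorem 4 in D.2, and prove Theorem 5 in D.3.

### D.1 A change-of-measure lemma

An *$(n,w,D)$-configuration* for $\mathcal R$ consists of distinct responses $y_1,\dots,y_n,\bot$, a score $s$, rewards $r_1,\dots,r_n\in\mathcal R$, and index sets $W_i\ni i$ with $|W_i|\le w\le n/2$, such that for every $i$:

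1. both $s$ and $r_i$ rank $\bot$ strictly below every $y_j$;
2. $r_i(y_i)<r_i(y_j)$ for all $j\ne i$;
3. $r_i$ and $s$ are discordant on at most $D$ unordered pairs $\{y_j,y_{j'}\}$, and each such pair has an index in $W_i$.

**Lemma 3.** *Suppose that $\mathcal R$ has an $(n,w,D)$-configuration, and let $\rho=\min\{1,\varepsilon n^2/(18D\alpha^2)\}$. Then for every $N$,*
$$\delta_N\ge\max\Big\{\frac1n\,\rho^{\,\log n+6N\alpha w/n},\ e^{-6N\alpha}\Big\}.$$

*Proof.* Let $p=3\alpha/n$. Let $P_0$ give mass $p$ to each $y_j$ and mass $1-3\alpha$ to $\bot$. Obtain $P_i$ from $P_0$ by multiplying the mass of each $y_j$ with $j\in W_i$ by $\rho$, and moving the removed mass to $\bot$.

Consider the triple $(P_i,s,r_i)$, with $s$ extended to $\mathcal Y$ in a fixed way. Its pairwise error is at most $2D\rho p^2\le\varepsilon$, so it is an instance. In this instance both $y_i$ and $\bot$ have loss rate at least $(n-w)p\ge3\alpha/2$, so both are bad.

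All samples equal $\bot$ with probability at least $(1-3\alpha)^N\ge e^{-6N\alpha}$. This gives the second bound.

For the first, let $N_i$ be the number of samples with index in $W_i$. The likelihood ratio of $P_i^{\otimes N}$ to $P_0^{\otimes N}$ is at least $\rho^{N_i}$. The learner receives the same $\hat r$ in all the instances, and its output always lies in $\{y_i,\bot\}$ for at least one $i$. Therefore
$$\sum_{i=1}^n\mathbb P_i(\hat y\text{ is bad})\ge\mathbb E_0\sum_{i=1}^n\rho^{N_i}\mathbf 1\{\hat y\in\{y_i,\bot\}\}\ge\mathbb E_0\,\rho^{\max_iN_i}\ge\rho^{\,\mathbb E_0\max_iN_i},$$
where the last step is Jensen's inequality. Finally,
$$\mathbb E_0\max_iN_i\le\log\sum_i\mathbb E_0e^{N_i}\le\log n+(e-1)Nwp\le\log n+6N\alpha w/n.\qquad\square$$

### D.2 Proof of Theorem 4

(a) Let $\pi_{\rm ref}$ be uniform on a demotable set of size $n=\lceil2/\varepsilon\rceil$, and let $\hat r=s$. The reward that demotes $y$ gives pairwise error at most $2(n-1)/n^2\le\varepsilon$, and under it $\ell(y)=1-1/n>\alpha$. The output law does not depend on which reward is true, and some $y$ is returned with probability at least $1/n\ge\varepsilon/3$.

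Now suppose that there is a null response $\bot$. A demotable set of size $n\ge2$ cannot contain $\bot$, because no other element can be ranked below it. Together with $\bot$, such a set is an $(n,1,n)$-configuration with $W_i=\{i\}$. For $n=\lceil18\alpha^2/\varepsilon\rceil\le19\alpha^2/\varepsilon$ we have $\rho=1$, and Lemma 3 gives $\delta_N\ge1/n$.

(b) Let $\Lambda=\log(\alpha^2/\varepsilon)$ and $Q=N\alpha\min\{1,\Lambda/k\}$. The assumption on $\varepsilon$ gives $64k\sqrt\varepsilon/\alpha\le e^{-\Lambda/4}$ and $20\varepsilon/\alpha^2\le1$. For large $C$ we also have $T\ge N\alpha/(40k)$. Theorem 3 then yields $\delta_N\le3e^{-Q/160}$. Since $Q\ge C\log2$, this implies $\log(1/\delta_N)\gtrsim Q$.

Conversely, apply Lemma 3 to a $(k,1,k)$-configuration. Here $\rho\ge e^{-2\Lambda}$, so
$$\log(1/\delta_N)\le\min\big\{\log k+2\Lambda(\log k+6N\alpha/k),\ 6N\alpha\big\}\lesssim Q,$$
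where we used $\log k\le N\alpha/k$. $\square$

### D.3 Proof of Theorem 5

**Lemma 4.** *Let $d\ge3$, and let $K$ be an integer with $34\le K\le dB/10$. Then $\mathcal L_{d,B}$ has a $(K^2,17K,315K^2)$-configuration whose score is linear.*

*Proof.* We construct the configuration in $\mathbb Z^3$ and then embed it in the grid.

**Responses.** Index the responses by $t\in\{0,\dots,K^2-1\}$. Write $t=aK+j$ with $0\le a,j<K$, and set
$$\omega(t)=2^{K-a}(2K-j),\qquad y_t=\omega(t)\,(1,t,t^2),\qquad\bot=(0,0,-\omega(0)).$$
We have $\omega(t+1)/\omega(t)=1-1/(2K-j)$, including when $j=K-1$. Hence
$$\omega(t+v)\le\omega(t)\,e^{-v/(2K)}.\tag{7}$$

**Rewards.** Let $s$ be the first coordinate. It is strictly decreasing in $t$ and ranks $\bot$ last. Let $r_i$ be the linear function with coefficients $(2i^2-1,\,-4i,\,2)$, so that
$$r_i(y_t)=\omega(t)\big(2(t-i)^2-1\big),\qquad r_i(\bot)=-2\omega(0).$$
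Then $r_i(\bot)<r_i(y_i)<0<r_i(y_t)$ for all $t\ne i$. This gives properties 1 and 2.

**Discordant pairs.** Fewer than $K^2$ pairs contain $y_i$. Any other discordant pair has the form $\{y_t,y_{t+v}\}$ with $v\ge1$ and $0<r_i(y_t)\le r_i(y_{t+v})$. Put $u=|t-i|\ge1$. By (7) and the inequality $2u^2-1\ge u^2$,
$$e^{v/(2K)}\le\frac{2(u+v)^2-1}{2u^2-1}\le1+\frac{4v}{u}+\frac{2v^2}{u^2}\le\Big(1+\frac{2v}{u}\Big)^2.$$
Taking square roots and using $e^x\ge1+x+x^3/6$ for $x\ge0$, we get
$$\frac2u\ge\frac1{4K}+\frac{v^2}{384K^3}.$$
Thus $u\le8K$ and $v\le\sqrt{768K^3/u}$. Each value of $u$ corresponds to at most two values of $t$, so the number of these pairs is at most
$$2\sum_{u=1}^{8K}\sqrt{\frac{768K^3}{u}}\le4\sqrt{768K^3\cdot8K}<314K^2.$$
Property 3 follows with $D=315K^2$ and $W_i=\{t:|t-i|\le8K\}$. The windows satisfy $|W_i|\le17K\le K^2/2$.

**Embedding.** All coordinates above have absolute value at most $2^{K+1}K^5<2^{2K}$. Let $J=\lfloor d/3\rfloor\ge d/5$, so that $JB\ge2K$. Each of the three coordinates can be written with $J$ signed digits in base $2^B$, and it is a fixed linear function of those digits. Replace each response by its $3J$ digits, padded with zeros. This gives distinct points of $\{-2^B,\dots,2^B\}^d$ on which $s$ and all the $r_i$ are linear. $\square$

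Since $18\cdot315<76^2$, Lemmas 3 and 4 show that for every integer $K$ with $34\le K\le dB/10$,
$$\delta_N\ge\max\Big\{\frac1{K^2}\min\Big\{1,\frac{K\sqrt\varepsilon}{76\alpha}\Big\}^{4\log K+204N\alpha/K},\ e^{-6N\alpha}\Big\}.\tag{8}$$
For the upper bounds, note that $B\ge\log_2d$ forces $B\ge2$. Proposition 3 therefore allows $k=9dB$ in Theorem 3.

**Part (a).** Take $K=\lceil76\alpha/\sqrt\varepsilon\rceil$. If $c\le1/770$, then $76\le K\le77\alpha/\sqrt\varepsilon\le dB/10$. The minimum in (8) equals $1$, so $\delta_N\ge\varepsilon/(77\alpha)^2$. We take $c=77^{-2}$. Here $\rho=1$, so all the instances have the same reference model, and the bound holds even if that model is known.

The upper bound is (2) when $N\alpha\ge4$, and it exceeds $1$ otherwise.

**Part (b).** Let $\Lambda=\log\big(\alpha/(dB\sqrt\varepsilon)\big)\ge\log C$ and $Q=N\alpha\min\{1,\Lambda/(dB)\}$. For large $C$ we have
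$$Q\ge C,\qquad\frac{64k\sqrt\varepsilon}{\alpha}\le e^{-\Lambda/2},\qquad\frac{20\varepsilon}{\alpha^2}\le1,\qquad T\ge\frac{N\alpha}{360\,dB}.$$
So (2) gives $\delta_N\le3e^{-Q/720}$, and $\log(1/\delta_N)\gtrsim Q$.

Conversely, take $K=\lfloor dB/10\rfloor\ge\max\{34,dB/20\}$ in (8). For large $C$, $\log\big(76\alpha/(K\sqrt\varepsilon)\big)\le2\Lambda$ and $\log K\le N\alpha/(dB)$. Hence
$$\log(1/\delta_N)\le\min\big\{2\log K+2\Lambda(4\log K+204N\alpha/K),\ 6N\alpha\big\}\lesssim Q.\qquad\square$$
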